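# Exploiting Sensor Noise in Long-Horizon Planning with Networked Distributed POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Networked distributed POMDPs (ND-POMDPs) model teams whose members move and sense independently in a shared environment and are coupled through local rewards. Their separable value functions have let exact solvers reach larger teams, but only at short horizons. Solvers that reach long horizons do not bound their loss. In this paper, we consider noisy sensors and dynamics in which the effect of an unknown starting state can be nearly undone in a bounded number of steps. We prove that solving one short problem and repeating its solution is then near-optimal among all history-dependent policies, however long the horizon. The length of the short problem is independent of the number of agents, the size of the environment and the shape of the network. This holds even when agents control hidden local states and their own sensing. Long-horizon planning therefore reduces to static constraint optimization on the same network, which gives approximation schemes running in linear time on planar and lattice networks and in polynomial time on dense ones. Separability is essential: if observations may depend on neighbors' actions, approximation becomes PSPACE-hard on a lattice under the same assumptions.

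**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**Keywords:** Decentralized POMDPs, ND-POMDPs, finite memory, approximation schemes

## 1. INTRODUCTION

Teams that act on private information are commonly modeled as decentralized partially observable Markov decision processes (Dec-POMDPs), for which finite-horizon planning is NEXP-complete [5]. Networked distributed POMDPs (ND-POMDPs) [23] describe large teams with more structure, such as sensor networks. The hope behind the model is that the difficulty of planning should be set by the size of a neighborhood, whatever the size of the team or the length of its mission.

Dibangoye, Amato, Buffet and Charpillet [9] made progress on the size of the team. They showed that values depend on the distribution of states and histories only through its marginals over neighborhoods, and they solved benchmarks with fifteen agents up to horizon seven. They also observed that the more scalable approximate solvers lack tight guarantees. They left two directions open: scaling with the horizon, and extending the approach to general factored Dec-POMDPs.

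For a single agent, long horizons can be handled by forgetting: if old observations have little effect on the current belief, they can be dropped [13, 17]. This reasoning does not carry over to a team, because an observation that says nothing about the present state may still predict what a teammate will do. One could wait for a moment at which all sensors fail together and the whole team loses track of the state. Such moments, however, are exponentially rare in the number of agents.

Our main result is that separability removes this exponential, along with all other dependence on the number of agents. Suppose that each observation is pure noise with probability at least $\sigma$, and that $m$ steps suffice to undo the effect of an unknown state on each neighborhood, up to an error $\phi$. We prove that a joint policy that erases its memory at least every $L$ steps loses at most $(\phi+\epsilon)T+L$ at every horizon $T$. For fixed local parameters, $L=(1/\epsilon)^{1+o(1)}$ on every network, and the exponent $1$ is optimal. The proof shows that sensor failures can be synchronized across the entire team at only a second-order cost. As a consequence, approximate planning at any horizon reduces to a static constraint problem. We also show that, unless P = PSPACE, the resulting approximation schemes do not extend to general factored Dec-POMDPs.

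## 2. BACKGROUND

This section recalls the model, states our two assumptions, and reviews the guarantees known so far. Throughout, $\|\cdot\|$ denotes total variation distance, which is half the $\ell_1$ distance.

### 2.1 ND-POMDPs

**Definition 1.** *An ND-POMDP has agents $1,\dots,N$ with finite local state, action and observation sets $S_i,A_i,Z_i$, and the following components:*

1. *An **environment** $s_0$, which follows a finite Markov chain that actions do not affect. The full state is $s=(s_0,s_1,\dots,s_N)$.*
2. ***Local dynamics.** Given the move $s_0\to s_0'$, each agent independently draws a local state $s_i'\sim p_i(\cdot\mid s_0,s_0',s_i,a_i)$ and then an observation $z_i\sim o_i(\cdot\mid s_0,s_0',s_i,s_i',a_i)$.*
3. *A **network**, which is a family of sets $u$ of agents called factors, and a reward $r=\sum_u r_u(s_0,(s_i,a_i)_{i\in u})$.*

We shift and scale rewards so that $0\le r_u\le w_u$, where $w_u>0$ and $\sum_u w_u=1$. We write $d=\max_u|u|$ and $q=\max_i|S_i||A_i|$. An agent may belong to any number of factors.

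A factor often depends on only a small part of the environment. For each factor we fix a **view** $e_u(s_0)$ such that $r_u$, and the kernels $p_i,o_i$ for $i\in u$, depend on environment states only through $e_u$. The identity map is always a view.

### 2.2 Policies and Value Functions

At step $t=0,1,\dots$, the agents take the joint action $a^t$ in state $s^t$, which produces $s^{t+1}$ and the observations $z^{t+1}$. A local policy maps an agent's own past observations to actions, and a joint policy $\pi$ consists of one local policy per agent. Randomization does not increase the optimal value, so all policies are deterministic.

Let $\upsilon^T_\pi(\eta)$ be the expected reward of the first $T$ steps from the initial distribution $\eta$, and let $\upsilon^T_*(\eta)=\max_\pi\upsilon^T_\pi(\eta)$.

Since the environment is uncontrolled, its whole path can be drawn in advance. This gives the form of separability [9, 23] that we use:

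**(S)** Given the initial state and the environment path, the agents' local trajectories are independent. For agents in $u$, their laws depend on that path only through the views $e_u(s_0^t)$.

### 2.3 Noise and Recoverability

**Definition 2.** *For $0<\sigma\le 1/2$, a model is **$\sigma$-noisy** if for every agent $i$ and action $a_i$ there is a distribution $\nu_i^{a_i}$ such that $o_i(\cdot\mid s_0,s_0',s_i,s_i',a_i)\ge\sigma\nu_i^{a_i}(\cdot)$ for all states.*

For example, it suffices that each sensor reports "no detection" with probability at least $\sigma$ in every state.

For a state $s$ and a fixed sequence $\mathbf a$ of $m$ joint actions, let $Y_u(s,\mathbf a)$ be the law of
$$\big((s_i^m)_{i\in u},\ (e_u(s_0^t))_{t\ge m}\big)$$
when $\mathbf a$ is played from $s$.

**Definition 3.** *A model is **$(m,\phi)$-recoverable** if for every $s$ and $\mathbf a$ there is a sequence $\mathbf a'$ of $m$ joint actions such that $\|Y_u(s',\mathbf a')-Y_u(s,\mathbf a)\|\le\phi$ for all states $s'$ and all factors $u$.*

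The distance is measured one factor at a time. Suppose the environment consists of independent ergodic targets with a common mixing rate, and each view contains a bounded number of them. Without local states, $\phi$ then decays exponentially in $m$, however many targets there are. The same holds with either of two kinds of local state.

- **Hidden states that mix.** If each $p_i$ dominates a fixed distribution times a constant $\theta>0$, take $\mathbf a'=\mathbf a$. Once the views are coupled, the local states of a factor couple within $k$ further steps, except with probability $d(1-\theta)^k$.
- **Deterministic states that can be reset.** Consider a battery that is drained by scanning, preserved by idling and refilled by recharging. It never forgets on its own, but $\mathbf a'$ can recharge it, drain it to the required level and then idle.

Some assumption of this type is needed. A single agent without observations is trivially noisy, and its long-run value cannot be approximated by any algorithm [21].

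### 2.4 Key Limitations of Existing Guarantees

At a fixed horizon, an ND-POMDP is a constraint problem whose variables range over local policies [23]. Exact and quality-bounded solvers [9, 23, 28] thus face a policy space that is doubly exponential in $T$. Memory-bounded solvers [18, 19, 22] avoid this growth but do not bound their distance from the optimum. Discounting permits truncation [10], at a depth that diverges as the discount factor approaches one.

Other guarantees concern different information structures or weaker solution concepts. Chatterjee et al. [7] approximate long-run values under a Doeblin condition when all signals are public, and Liu and Zhang [20] rely on information sharing. Bayraktar and Kara [3] treat a common hidden state in a mean-field model. Qu et al. [24] reach approximate stationary points among memoryless policies in weakly interacting networks.

Closest to our setting, Jordan and Kamgarpour [15] use finite windows for partially observed agents with decoupled dynamics. Their agents share no environment, and their guarantee is an approximate Nash equilibrium, which can be far from the team optimum.

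Mixing and noise alone should not be expected to give bounds independent of $N$. Rebeschini and van Handel [26] showed that, in infinite dimension, these conditions need not even make a centralized filter forget. Our argument therefore has to use separability.

## 3. LEVERAGING NOISE

In this section, we show that the value of any joint policy changes little when, at a typical time, the sensors are made to fail in unison.

### 3.1 Blackouts

By Definition 2, we can write $o_i=\sigma\nu_i^{a_i}+(1-\sigma)o_i'$ for some kernel $o_i'$. Each observation can thus be generated by first tossing an independent coin. With probability $\sigma$ the sensor *fails* and the observation is drawn from $\nu_i^{a_i}$. Otherwise it is drawn from $o_i'$. Agents do not see the coins.

We group time into **slots**. Slot $k\ge0$ consists of steps $km,\dots,km+m-1$ and the observations they produce.

**Definition 4.** *Agent $i$ has a **blackout** in slot $k$, written $D_{i,k}=1$, if its sensor fails at all $m$ steps of the slot. Otherwise $D_{i,k}=0$.*

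The variables $D_{i,k}$ are independent of each other and of the environment. Each equals one with probability
$$\lambda=\sigma^m .$$

### 3.2 Synchronizing Blackouts

Fix an initial state $s$ and a joint policy $\pi$ over $j$ slots, and let $V=\upsilon_\pi^{jm}(s)/m$. For $b\in\{0,1\}$, let $V_k^b$ be the same normalized expected reward, conditioned on $D_{i,k}=b$ for **all** agents $i$. Then $\lambda V_k^1+(1-\lambda)V_k^0$ is the value $\pi$ would have if one shared coin decided every blackout in slot $k$.

**Theorem 1.** *Let $\kappa=\binom d2\ln q$. In a $\sigma$-noisy ND-POMDP, every initial state and every joint policy over $j$ slots satisfy*
$$\sum_{k=0}^{j-1}\big|V-\lambda V_k^1-(1-\lambda)V_k^0\big|\le\kappa j .$$

*Proof.* Fix a factor $u$ and a step $t$, and condition on the environment path. Let $X_i=(s_i^t,a_i^t)$, and let $\mu_{i,k}^b$ be its law given $D_{i,k}=b$. Its law without this last conditioning is $\mu_i=\lambda\mu_{i,k}^1+(1-\lambda)\mu_{i,k}^0$. Put $\delta_{i,k}=\|\mu^1_{i,k}-\mu^0_{i,k}\|$.

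We first show that one agent cannot be sensitive to many slots. By Pinsker's inequality, the mutual information satisfies
$$\begin{aligned}
I(D_{i,k};X_i)&=\lambda\,\mathrm{KL}(\mu^1_{i,k}\,\|\,\mu_i)+(1-\lambda)\,\mathrm{KL}(\mu^0_{i,k}\,\|\,\mu_i)\\
&\ge 2\lambda(1-\lambda)^2\delta_{i,k}^2+2(1-\lambda)\lambda^2\delta_{i,k}^2
=2\lambda(1-\lambda)\delta_{i,k}^2 .
\end{aligned}$$
The $D_{i,k}$ are independent, so $\sum_kI(D_{i,k};X_i)\le I((D_{i,k})_k;X_i)\le\ln q$. Hence
$$\sum_k\lambda(1-\lambda)\delta_{i,k}^2\le\tfrac12\ln q. \tag{1}$$

Next, for $y\in[0,1]$, define
$$F_k(y)=\sum_{x}r_u(s_0^t,x)\prod_{i\in u}\big(y\mu^1_{i,k}+(1-y)\mu^0_{i,k}\big)(x_i).$$
By (S), the expected reward of $u$ at step $t$ is $F_k(\lambda)$. Given that all $D_{i,k}$ equal $b$, it is $F_k(b)$.

The second derivative $F_k''(y)$ has one term for each ordered pair $i\ne i'$ in $u$. That term integrates $r_u$ against a signed measure of total mass zero and $\ell_1$ norm $4\delta_{i,k}\delta_{i',k}$. Since $0\le r_u\le w_u$,
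$$|F_k''(y)|\le 2w_u\sum_{i\ne i'}\delta_{i,k}\delta_{i',k}\le2w_u(d-1)\sum_{i\in u}\delta_{i,k}^2 .$$
The error of linear interpolation at $\lambda$ is at most $\frac12\lambda(1-\lambda)\max|F_k''|$. With (1), this gives
$$\sum_k\big|F_k(\lambda)-\lambda F_k(1)-(1-\lambda)F_k(0)\big|\le w_u(d-1)\cdot\frac d2\ln q=\kappa w_u .$$

Finally, average over the environment path, whose law is unaffected by conditioning on blackouts. Summing over all factors and all $jm$ steps, and dividing by $m$, proves the claim. □

Inequality (1) is a standard device, familiar from the proof of the parallel repetition theorem [25]. The point of Theorem 1 is that synchronization preserves each agent's own law, so the first-order terms cancel and only the squares in (1) remain. A team-wide blackout has probability $\lambda^N$, yet at a typical slot we may account for it as if it had probability $\lambda$. The price is $\kappa$ slots' worth of reward over the whole horizon.

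## 4. HORIZON-FREE BOUNDS

We now construct a separable lower bound from short policies and use Theorem 1 to match it from above. Throughout this section, the model is $\sigma$-noisy and $(m,\phi)$-recoverable.

### 4.1 Lower Bounds

**Definition 5.** *A **$j$-block** $\beta$, for $j\ge1$, consists of an opening and a continuation. The opening is a fixed sequence of $m$ joint actions, whose observations are discarded. The continuation is a joint policy for the next $j-1$ slots. We define*
$$\alpha_u^\beta(s)=\frac1m\,\mathbb E_{s,\beta}\Big[\sum_{t=m}^{jm-1}r_u\Big],\qquad c_u(\beta)=\frac1j\min_s\alpha_u^\beta(s),$$
*and let $g_n$ be the maximum of $\sum_uc_u(\beta)$ over all $j$-blocks with $j\le n$.*

Each $c_u(\beta)$ lies in $[0,w_u]$ and depends only on the parts of $\beta$ executed by agents in $u$.

The **repetition** $\beta^\infty$ plays $\beta$ over and over, erasing all memories between copies. Whatever state it starts in, each complete copy earns at least $\sum_uc_u(\beta)$ per step in expectation. So if $\beta$ lasts at most $L$ steps,
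$$\upsilon^T_{\beta^\infty}(\eta)\ge(T-L)\sum_uc_u(\beta). \tag{2}$$

Recoverability lets us compare this pessimistic value with that of a block started in the most favorable state. Let $B_j$ be the maximum of $\sum_u\alpha_u^\beta(s)$ over states $s$ and $j$-blocks $\beta$.

**Lemma 1.** *For $1\le j\le n$, we have $B_j\le j(g_n+\phi)$.*

*Proof.* Let $s$ and $\beta$ attain $B_j$, and let $\mathbf a$ be the opening of $\beta$. Form $\beta'$ by replacing $\mathbf a$ with the sequence $\mathbf a'$ of Definition 3.

By (S), $\alpha_u^\beta(s)$ is the integral against $Y_u(s,\mathbf a)$ of a function with values in $[0,jw_u]$ that is determined by the continuation. For any $s'$, $\alpha_u^{\beta'}(s')$ is the integral of the same function against $Y_u(s',\mathbf a')$. Hence $jc_u(\beta')\ge\alpha_u^\beta(s)-\phi jw_u$. Summing over $u$ gives $jg_n\ge B_j-\phi j$. □

### 4.2 Upper Bounds

Let $U_j=\max_s\upsilon_*^{jm}(s)/m$, with $U_0=0$. If we condition on the entire trajectory up to some step, what remains is a joint policy started in a known state. So $mU_j$ bounds the expected reward of any $jm$ consecutive steps under any policy. Our goal is to show that $U_n/n$ is not much larger than $g_n+\phi$.

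#### 4.2.1 Cutting a Policy at One Slot

**Lemma 2.** *For every initial state, every joint policy over $j$ slots and every $k<j$,*
$$V_k^0\le U_k+1+U_{j-k-1},\qquad V_k^1\le U_k+1+B_{j-k}.$$

*Proof.* The rewards before slot $k$ are independent of the coins of slot $k$, so they contribute at most $U_k$. Slot $k$ contributes at most $1$.

For the first inequality, condition further on the trajectory up to the end of slot $k$. Later coins keep their original law, so the remaining slots contribute at most $U_{j-k-1}$.

For the second, condition on the trajectory up to the start of slot $k$. A sequence $\mathbf z$ of joint observations in slot $k$ then determines the sequence $\mathbf a$ of joint actions in that slot. When every sensor fails, the probability of $\mathbf z$ together with a given state path is
$$\Pr(\text{state path}\mid\mathbf a\text{ is played})\cdot\prod_{i,t}\nu_i^{a_i^t}(z_i^{t+1}).$$
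The product does not involve the states. Therefore, given $\mathbf z$, the state evolves exactly as under the fixed sequence $\mathbf a$. From slot $k$ on, the team is then executing a $(j-k)$-block from a known state, and the slots after $k$ contribute at most $B_{j-k}$. □

#### 4.2.2 Comparing Time Scales

Fix $n$ and put $\gamma=g_n+\phi$. For $J\le n$, define the largest excess over the rate $\gamma$:
$$E_J=\max_{0\le j\le J}\,(U_j-j\gamma).$$
Clearly $0\le E_J\le J$. The next lemma bounds the excess on a long time scale by the excess on a shorter one.

**Lemma 3.** *For integers $1\le K\le J\le n$, we have $\lambda E_J\le E_K+1+\kappa J/K$.*

*Proof.* Let $j\le J$ attain $E_J$. If $j\le K$, then $E_J=E_K$ and the claim holds.

Otherwise, take a state and a policy with $V=U_j=j\gamma+E_J$. By Theorem 1, some slot $k<K$ satisfies
$$V\le\lambda V_k^1+(1-\lambda)V_k^0+\kappa J/K .$$
We have $U_k\le k\gamma+E_K$ and $U_{j-k-1}\le(j-k)\gamma+E_J$. Lemma 1 gives $B_{j-k}\le(j-k)\gamma$. So Lemma 2 yields
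$$V_k^1\le j\gamma+E_K+1,\qquad V_k^0\le j\gamma+E_K+1+E_J .$$
Substituting, we obtain $E_J\le E_K+1+(1-\lambda)E_J+\kappa J/K$, which rearranges to the claim. □

Iterating this lemma over several scales proves our main result.

**Theorem 2.** *Consider a $\sigma$-noisy, $(m,\phi)$-recoverable ND-POMDP. Let $0<\epsilon<1$, let $h\ge1$ be an integer, and put*
$$C=3+d(d-1)\ln q,\qquad n=\big\lceil\sigma^{-m}(C/\epsilon)^{1/h}\big\rceil^{h+1},\qquad L=mn .$$
*Let $\beta$ attain $g_n$. Then, for every horizon $T$ and every initial distribution $\eta$,*
$$\upsilon^T_{\beta^\infty}(\eta)\ge\upsilon^T_*(\eta)-(\phi+\epsilon)T-L$$
*and $|\upsilon_*^T(\eta)-Tg_n|\le(\phi+\epsilon)T+L$.*

*Proof.* Write $n=R^{h+1}$, and let $x_i=E_{R^{i+1}}$ for $0\le i\le h$. Then $x_0\le R$, and Lemma 3 gives
$$\lambda x_i\le x_{i-1}+(1+\kappa)R\qquad(1\le i\le h).$$
Multiply the $i$-th inequality by $\lambda^{i-1}$ and add them up. Since $\lambda\le1/2$,
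$$\lambda^hx_h\le R+2(1+\kappa)R=CR .$$
Thus $E_n/n\le C(\lambda R)^{-h}\le\epsilon$, and so
$$U_n\le n(g_n+\phi+\epsilon). \tag{3}$$

Split the horizon into intervals of $L$ steps and a remainder of fewer than $L$ steps. Apply (3) to each interval, and bound each remaining reward by $1=g_n+(1-g_n)$. This gives
$$\upsilon_*^T(\eta)\le T(g_n+\phi+\epsilon)+L(1-g_n).$$
By (2), $\upsilon_*^T(\eta)\ge\upsilon^T_{\beta^\infty}(\eta)\ge(T-L)g_n$. Both claims follow. □

The length $L$ involves neither $N$, nor $T$, nor the number of environment states, nor the degrees in the network. Two choices of $h$ are useful.

- With $h=1$, we get $L\le4m\sigma^{-2m}C^2/\epsilon^2$. If $\phi$ decays exponentially in $m$, then $m=O(\log(1/\epsilon))$ makes $\phi\le\epsilon$, and $L$ is polynomial in $1/\epsilon$.
- With $d,q,\sigma,m$ fixed and $h=\lceil\sqrt{\ln(1/\epsilon)}\,\rceil$, we get $L=\epsilon^{-1}\exp(O(\sqrt{\ln(1/\epsilon)}))$ as $\epsilon\to0$.

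One policy serves all horizons, so it is also $(\phi+\epsilon)$-optimal for the long-run average reward. On networks that can be colored with few colors, partial synchronization is free and the rate is exactly linear.

**Corollary 1.** *Suppose the agents can be partitioned into $\chi$ nonempty classes so that no factor contains two agents of one class. Then the conclusions of Theorem 2 hold with $n=\lceil\sigma^{-m\chi}/\epsilon\rceil$.*

*Proof.* Take a state and a policy attaining $U_n$. Let the agents of each class share their coins in slot $0$. The coins within each factor remain independent, so the value is unchanged. All agents now have a blackout in slot $0$ with probability $\lambda^\chi$. The two conditioning arguments of Lemma 2, together with $U_{n-1}\le U_n$, give
$$U_n\le1+\lambda^\chi B_n+(1-\lambda^\chi)U_n .$$
Hence $U_n\le B_n+\lambda^{-\chi}$, and Lemma 1 gives (3). □

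Because $L$ does not depend on the rewards, the guarantee can also be made to hold in every neighborhood at once.

**Corollary 2.** *Take $n$ and $L$ as in Theorem 2. Let $\rho_u$ be the expected reward per step of factor $u$ under any joint policy, horizon $T$ and initial distribution. There is a distribution over blocks of at most $n$ slots such that $\mathbb E[c_u(\beta)]\ge\rho_u-(\phi+\epsilon+L/T)w_u$ for all $u$.*

*Proof.* For any positive probability vector $\omega$ on the factors, apply Theorem 2 to the rewards $\omega_ur_u/w_u$. It gives a block with $\sum_u\omega_u(c_u(\beta)-\rho_u)/w_u\ge-(\phi+\epsilon+L/T)$. There are finitely many blocks, so this extends to all probability vectors $\omega$. The minimax theorem then gives the required distribution. □

### 4.3 Constraint-Based Block Selection

We now turn the bound into an algorithm. A weighted constraint satisfaction problem (WCSP) on the network has one variable per agent and one table per factor $u$, with entries in $[0,w_u]$. The goal is to maximize the sum of the tables.

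We assume here that each view is itself a Markov chain, given by its transition matrix. This covers an explicitly given environment, as well as independent targets. We also assume that the input gives each factor's initial distribution of view and local states. Running times count arithmetic operations, and $T$ may be written in binary.

**Theorem 3.** *Fix $d$, $q$, $\max_i|Z_i|$, $\sigma$, $m$ and $\epsilon$. Given a $\sigma$-noisy, $(m,\phi)$-recoverable ND-POMDP and any horizon $T$, one can build in linear time a constant number of WCSPs on the same network, with domains of constant size. Solving them within $\epsilon$ yields a joint policy and an estimate of the optimal value, both within $(\phi+3\epsilon)T$ of optimal. The total time is:*

1. *linear, if the graph joining agents that share a factor is planar or has bounded treewidth;*
2. *linear on **lattice networks**, where agents occupy given distinct points of an integer lattice of fixed dimension and factors have bounded diameter;*
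3. *randomized polynomial on **dense networks**, where $w_u=O(N^{-d})$ for all $u$.*

*Proof.* Take $n$ and $L$ from Theorem 2 with $h=1$, and suppose first that $T\ge L/\epsilon$. For each $j\le n$, let variable $i$ range over agent $i$'s possible parts of a $j$-block, and use the tables $c_u$. The domains have constant size. Each entry is computed by backward induction over the factor's view, local states and local histories, in time linear in the size of the factor's description.

The best of the $n$ approximate solutions has objective value $g'\in[g_n-\epsilon,g_n]$. By (2) and the upper bound in the proof of Theorem 2, its repetition loses at most $(\phi+2\epsilon)T+L\le(\phi+3\epsilon)T$. The estimate $Tg'$ has error at most the same amount.

If $T<L/\epsilon$, let the variables range over all $T$-step local policies, and let the tables be the factors' exact expected rewards per step. These domains also have constant size.

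It remains to solve the WCSPs, for which known methods suffice. Bounded treewidth permits exact solution in linear time [6, 8]. For planar graphs we use Baker's technique [2]. Each factor lies within two consecutive breadth-first layers. For some offset, cutting after every $k$-th layer therefore removes factors of total weight at most $1/k$, and it leaves treewidth $O(k)$. On a lattice, some shift of a partition into cubes of side $k$ cuts weight $O(1/k)$ and leaves components of constant size [14]. In both cases we take $k=O(1/\epsilon)$.

Finally, for fixed $d$, domain size and $\epsilon'>0$, a WCSP with tables in $[0,1]$ can be solved within $\epsilon'N^d$ in randomized polynomial time [1, 30]. After rescaling, this handles dense networks. □

The reduction has a converse. Every WCSP is an ND-POMDP with one state and one observation, which is noisy and $(1,0)$-recoverable. So, up to the error $\phi$, a class of networks admits an approximation scheme for planning values at all horizons **if and only if** it admits one for static WCSP values over every fixed domain.

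## 5. LIMITS

In this section, we show that the length $L$ cannot be much smaller, and that neither noise nor separability can be dropped.

### 5.1 The Length of a Block

The following construction is a noisy variant of the classical parity obstruction to filter stability, in the spirit of Kaijser's example [16].

**Theorem 4.** *Let $\sigma\le1/4$ and $H=\lfloor\sigma^{-m}/4\rfloor\ge3$. There is a $\sigma$-noisy, $(m,0)$-recoverable model with one agent and $q=2$ that has the following property. If a policy erases its memory every $L$ steps and loses at most $\epsilon<1/16$ per step in the long run, then $L\ge H/(256\epsilon)$.*

*Proof.* Let $(x_t)$ be independent fair bits, and let $s_0^t=(x_t,\dots,x_{t-m+1})$. This environment forgets its initial state exactly after $m$ steps. The agent has no local state and earns $1$ for guessing $x_t$ at step $t$.

The observation $z^t$ has one of three types, chosen independently of everything else:

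- With probability $\sigma$, it is blank.
- With probability $2/H$, it reveals $x_t,\dots,x_{t-m}$.
- Otherwise, it shows the parities $x_t\oplus x_{t-1},\dots,x_t\oplus x_{t-m}$.

Observations are linear equations in the bits. Given any window of them, $x_t$ is therefore either determined or uniform. Let $\theta_l$ be the probability that the last $l$ observations determine $x_t$. This sequence is nondecreasing, with some limit $\theta_\infty$.

If the window contains no revealing observation, flipping all bits leaves it unchanged. Hence $\theta_l\le2l/H$. On the other hand, the last $H$ observations determine $x_t$ whenever the newest is not blank, no $m$ consecutive ones are blank, and at least one is revealing. Hence
$$\theta_\infty\ge1-\sigma-H\sigma^m-e^{-2}\ge1/4 .$$

The optimal long-run reward is $(1+\theta_\infty)/2$. At $l$ steps after an erasure, a policy earns at most $(1+\theta_l)/2$. Since $\theta_l\le1/8$ for $l\le H/16$, its loss per step is at least
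$$\frac1{2L}\sum_{l=0}^{L-1}(\theta_\infty-\theta_l)\ge\frac1{16}\min\Big\{1,\frac H{16L}\Big\}.$$
The claim follows. □

Thus the exponent of $1/\epsilon$ in Theorem 2 is optimal, Corollary 1 has the optimal order in $\epsilon$, and exponential dependence on $m$ is unavoidable. If blanks are removed, the same proof works with $m=1$ and arbitrarily large $H$. Without noise, then, recoverability gives no bound on $L$.

### 5.2 Beyond Separable Dynamics

We now relax Definition 1 in one respect. In a model with **crosstalk**, an agent's observation may also depend on the actions of agents with which it shares a factor. Definitions 2 and 3 apply as before, with the noise bound required for all actions of the other agents.

Our reduction uses the fault-tolerant automaton of Gács and Reif [12], which is built on Toom's rule [27]. Let $\Lambda=\mathbb Z_\ell\times\mathbb Z_\ell\times\mathbb Z_M$. For $v=(v_1,v_2,v_3)\in\Lambda$ and $c\in\{-1,0,1\}$, define the triple
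$$\Gamma_c(v)=\{v+(0,0,c),\ v+(1,0,c),\ v+(0,1,c)\}.$$
Suppose that each point $(v,t)$ with $t\ge1$ is *faulty* independently with probability $\sigma$. No point is *spoiled* at time $0$. A later point $(v,t)$ is spoiled if it is faulty, or if at least two sites of some $\Gamma_c(v)$ are spoiled at time $t-1$. We use the estimate of Berman and Simon [4], in the form given by Gács.

**Lemma 4** ([11, Theorem 1]). *If $\sigma<1/(32\cdot24^8)$, then each point $(v,t)$ is spoiled with probability at most*
$$96\sigma+48\,tM\ell^2\,(1152\,\sigma^{1/12})^\ell .$$

**Theorem 5.** *Consider models with crosstalk on three-dimensional lattice networks, with $T$ in binary. It is PSPACE-hard to distinguish $\upsilon_*^T\ge0.98\,T$ from $\upsilon_*^T\le0.01\,T$. This holds with fixed action and observation sets, a fixed noise level $\sigma>0$, no local states, and an environment that is redrawn independently at every site and step. In particular, the models are $(1,0)$-recoverable.*

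*Proof.* Fix a Turing machine that decides a PSPACE-complete language in linear space. Simulate it by a cellular automaton $f:\Sigma^3\to\Sigma$ on the ring $\mathbb Z_M$, where $M$ is linear in the input length. Let $\zeta^t$ be the configuration at step $t$. Include a symbol $\top$ that appears only on acceptance and then spreads and persists. For some $T_0=2^{O(M)}$, an accepted input makes every cell equal to $\top$ from step $T_0$ on. On a rejected input, $\top$ never appears.

Put $\sigma=2^{-144}$, $Q=1/\sigma$ and $T=100\,T_0$. Since $1152\,\sigma^{1/12}<1/2$, we can choose $\ell=O(M)$ so that the bound in Lemma 4 is at most $0.01$ for all $t\le T$.

*Construction.* Place an agent at every $v\in\Lambda$, and call $\zeta^t(v_3)$ its *true symbol* at step $t$. The nine sites of the three triples $\Gamma_c(v)$ form a factor. A cycle can be laid out on a line with neighbors at distance at most two, so this is a lattice network.

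As in a garbled circuit [29], symbols are protected by random passwords. At each step, the environment holds an independent uniform password $P_v^t(\tau)\in\{1,\dots,Q\}$ for every site $v$ and symbol $\tau$. The only exception encodes the input: at step $0$, the password of each true symbol equals $1$. We regard these initial passwords as disclosed.

An action of $v$ is a claim $(\tau,k)$, which is *valid* if $k=P_v^t(\tau)$. Each valid claim of $\top$ earns $1/N$.

Suppose that, for each $c$, at least two agents of $\Gamma_c(v)$ validly claim the same symbol $\tau_c$ at step $t$. Then, with probability $1-\sigma$, the observation of $v$ discloses $\tau=f(\tau_{-1},\tau_0,\tau_1)$ and its new password $P_v^{t+1}(\tau)$. In all other cases the observation is blank. The sensors fail independently with probability $\sigma$, so the model is $\sigma$-noisy.

*Accepted inputs.* Let each agent claim what was just disclosed to it, and act arbitrarily after a blank. Call $(v,t)$ *missing* if $v$ does not validly claim its true symbol at step $t$. Nothing is missing at step $0$. A later point can be missing only if its sensor failed or two sites of one of its triples were missing one step earlier.

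Take the sensor failures as the faults. By induction, every missing point is spoiled. Each step from $T_0$ on therefore earns at least $0.99$ in expectation, and $\upsilon_*^T\ge0.99^2\,T\ge0.98\,T$.

*Rejected inputs.* Fix any joint policy. We attach one test to each point $(v,t)$, where $v$ claims $(\tau,k)$. If $P_v^t(\tau)$ was not disclosed, the test is whether $P_v^t(\tau)=k$. Otherwise, the test is whether $P_v^t(\tau')=1$, where $\tau'$ is the first symbol other than $\tau$. Either way, the test concerns an undisclosed password. Declare the point faulty if its test succeeds.

Condition on all passwords before step $t$ and all observations through $z^t$. This determines the earlier tests and the actions at step $t$, and it leaves the undisclosed passwords of step $t$ independent and uniform. So the faults are independent, each with probability $1/Q=\sigma$.

Call $(v,t)$ *false* if $v$ validly claims a symbol other than its true one. If a false point is not faulty, the claimed symbol was disclosed. Then $t\ge1$, and one of the three arguments $\tau_c$ differed from $\zeta^{t-1}(v_3+c)$. Hence two sites of $\Gamma_c(v)$ were false at step $t-1$.

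By induction, every false point is spoiled, where step $t$ is now counted as time $t+1$. Since $\top$ is never a true symbol, only false points earn reward. Thus $\upsilon_*^T\le0.01\,T$. □

Without crosstalk, models on the same networks, with the same environment and noise level, are approximated in linear time by Theorem 3. With crosstalk, neighbors can repair one another's blackouts. The team can then preserve information for exponentially long, even though the environment forgets everything at each step.

## 6. CONCLUSION

We have shown that, in noisy and recoverable ND-POMDPs, the length of the problem one must solve depends only on local parameters and the desired accuracy. This holds on every network, and the comparison is with the best history-dependent policy. Long-horizon planning is consequently approximable on exactly the networks where static constraint optimization is. For this class, the result answers the question of scaling with the horizon raised in [9]. Theorem 5 shows that the same assumptions cannot give such an answer for general factored Dec-POMDPs unless P = PSPACE.

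The results are theoretical. The domain sizes in Theorem 3 are doubly exponential in $L/\epsilon$, so a practical method would search for blocks heuristically, as existing short-horizon solvers do for policies. Three questions remain open: whether the factor $\exp(O(\sqrt{\ln(1/\epsilon)}))$ is needed on networks of unbounded chromatic number, whether noise also permits smaller domains, and how to include stochastic local states that are observed exactly.
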